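# What Should the Agent Do When an Arm Is Erased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with arm erasures, a learner that sees the rewards sends arm requests to an agent that does not. Each request is erased with probability $\epsilon$. Existing regret bounds assume that after an erasure the agent repeats the last arm it received. With $K$ arms and $T$ rounds, this rule forces regret $\Omega(\sqrt{KT}+K/(1-\epsilon))$, even with erasure feedback.

We determine the minimax regret over *all* agents, up to universal constants, for every $K$, $T$ and $\epsilon$. For $T\ge K/(4(1-\epsilon))$ it is
$$\Theta\Big(\sqrt{KT}+\frac1{1-\epsilon}+\frac{K}{C^{2/3}}\Big),$$
where $C=(1-\epsilon)\log_2K$ is the capacity of the channel. Repeating the last arm can therefore be suboptimal by a polynomial factor. The lower bound holds even if the erasures are known in advance. The upper bound uses no feedback, and its agent obeys every request that reaches it. We also give a simple feedback algorithm that is optimal up to logarithmic factors and needs neither coding nor knowledge of $\epsilon$.

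## I. Introduction

A multi-armed bandit (MAB) algorithm repeatedly chooses one of $K$ arms and tries to earn almost as much as the best arm would. In remote applications, such as steering a drone or a microrobot, the choice is made by a *learner* that measures the rewards. It is carried out by an *agent* at the far end of an unreliable link.

Hanna, Karakas, Yang and Fragouli [2] modeled the link as an erasure channel and let the agent repeat its last received arm after an erasure. We call this the *repeat rule*. They showed that the minimax regret is then $\tilde\Theta(\sqrt{KT}+K/(1-\epsilon))$. Karakas et al. [1] proved that the lower bound persists when the learner is told which requests were erased. The reason is that an agent following the repeat rule must receive about $K$ requests before it has tried every arm.

That obstruction involves the agent as much as the channel. An agent that cannot see rewards can still follow a timetable, and it can treat the symbols it receives as a message. This leads to our question:

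*What do erasures cost when the agent's response to them is designed together with the learner?*

It has three parts:

- Is the term $K/(1-\epsilon)$ necessary for every agent?
- Does feedback begin to help once the agent is optimized?
- How complicated must a good agent be?

The following calculation suggests the answer to the first part. Telling the agent which arms are still worth exploring takes about $K$ bits, hence about $K/C$ rounds. Naming one good arm takes a single successful transmission. So let the agent first pull every arm $n$ times on its own, then learn the name of an arm that is about $1/\sqrt n$ from optimal, and pull that arm while it listens to the long message. The cost is roughly
$$Kn+\frac KC\cdot\frac1{\sqrt n},$$
which is of order $K/C^{2/3}$ for the best $n$. We prove that this order is attainable with no logarithmic loss, and that no agent does better.

### A. Key Contributions

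- We prove a regret lower bound for arbitrary agents (Theorem 1). It allows unlimited memory, shared randomness and advance knowledge of all erasures.
- We match it up to a universal constant, for all $K$, $T$ and $\epsilon$, with a deterministic protocol that uses no feedback (Theorem 2). The agent differs from that of [1], [2] only in what it pulls on erased rounds. Thus feedback is worth at most a constant factor to an optimal agent, while the choice of agent can be worth a polynomial factor.
- We show that one initial sweep, whose length the agent sets by counting its receptions, makes the Stop-on-Success algorithm of [1] optimal among all agents up to logarithmic factors (Theorem 3).

### B. Related Work

Regret under arm erasures has been studied for one agent [2], for several agents [3], and with feedback [1]; see also [4]. Best-arm identification is treated in [5]. In [2], the repeat rule is compared with falling back to a random or a fixed arm, both of which give linear regret. To our knowledge, the minimax regret over all agents has not been determined before.

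The closest work on the algorithmic side is [6]. It studies best-arm identification over channels of positive zero-error capacity, with an agent that decodes packets describing multi-round sampling plans. We borrow the idea of transmitting such plans. The cost in [6] is the number of rounds, so it does not matter which arm the agent pulls while it listens. For regret, that choice makes the difference between $K/C$ and $K/C^{2/3}$. Rate limits have also been studied for sending context-dependent actions to many parallel agents [8] and for sending rewards to the learner [9].

The closest work on the converse side is by Huang, Lyu, Zhu and Huang [7]. They show that regret $\tilde O(\sqrt{KT})$ forces the pulls to carry $\Omega(K)$ bits about the instance, and they deduce a trade-off between batches and memory. We take from them a hard family with means $0$, $1/2$ and $1/2+\delta$, and the device of asking whether an arm is pulled more than $n$ times. Our argument tracks information about the individual reward samples. This gives the regret as a function of the information budget, including a logarithmic factor that turns out to be tight. Dividing an information budget among independent coordinates is standard; see [10]. The exponent $2/3$ is familiar from non-adaptive exploration [11].

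Our upper bound also uses knockout tournaments with growing sample sizes [12], which are related to median elimination [13]. It eliminates arms against a near-optimal reference arm, as in [14], with confidence levels that relax toward the horizon, as in [15], [16].

**Paper Organization.** Sec. II sets up the model. Sec. III states the bounds and the algorithms, and Sec. IV discusses open questions. Complete proofs are in the appendices.

## II. Problem Setup

**System Model.** There are $K\ge2$ arms and $T\ge1$ rounds. In round $t$ the learner transmits a symbol $a_t\in[K]$. The erasure indicators $e_t$ are i.i.d. Bernoulli with mean $\epsilon\in[0,1)$. The agent receives $y_t=a_t$ if $e_t=0$, and an erasure symbol otherwise.

**Agent Operation.** The agent pulls an arm $\tilde a_t$, which may be any function of $y_1,\dots,y_t$ and of a random seed $U$ shared with the learner. It never sees a reward, since otherwise it could run a bandit algorithm by itself. We call the agent *obedient* if $\tilde a_t=a_t$ whenever $e_t=0$. The repeat rule is one obedient agent.

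**Reward Model.** An instance assigns to each arm $a$ a distribution on $[0,1]$ with mean $\mu_a$. Each pull produces an independent sample, which the learner observes. We write $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. The reward samples, the erasures and the seed are independent.

**Erasure Feedback.** Without feedback, $a_t$ is a function of $U$ and the past rewards. With feedback, it may also depend on $e_1,\dots,e_{t-1}$.

**Objective: Regret Minimization.** A *protocol* consists of a learner and an agent. Both may depend on $K$, $T$ and, unless stated otherwise, $\epsilon$. Its regret on an instance is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{\tilde a_t}.$$
The minimax regret is the infimum over protocols of the supremum of $R_T$ over instances.

**Notation.** The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Let
$$L=\frac1{1-\epsilon},\qquad C=\frac{\log_2K}{L},\qquad \tau=\frac KC .$$
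Thus $L$ is the mean time to deliver one symbol, and $\tau$ is the time to deliver one bit per arm. Put $T'=\min\{T,\tau\}$ and $\lambda=1+\ln(\tau/T')$, and define
$$\Psi=(K\lambda)^{1/3}\,(T')^{2/3},\qquad \Phi=\sqrt{KT}+L+\Psi. \tag{1}$$
For $T\ge\tau$ we have $\Psi=K/C^{2/3}$.

**Prior Setup and Results.** Under the repeat rule, regret $\tilde O(\sqrt{KT}+KL)$ is achievable [1], [2]. If $\epsilon\ge1/2$ and $T\ge KL/4$, then under that rule every learner has worst-case regret $\Omega(\sqrt{KT}+KL)$, even with feedback [1, Theorem 1]. We use these results only for comparison.

## III. Lower Bound Analysis and Proposed Algorithms

We show that the minimax regret is of order $\min\{T,\Phi\}$, starting with the converse.

### A. Lower Bound for Arbitrary Agents

**Theorem 1.** *For all $K\ge2$, $T\ge1$ and $\epsilon\in[0,1)$, and for every protocol, there is an instance with Bernoulli rewards on which*
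$$R_T\gtrsim\min\{T,\Phi\}.$$
*This remains true if the learner and the agent both know $e_1,\dots,e_T$ in advance.*

The full proof is in Appendix A.

*Proof Sketch.*

1. *The first two terms.* The term $\sqrt{KT}$ is classical, and $L$ is the wait for the first reception.
2. *A random instance.* Let each arm independently have mean $0$ or $1/2$. Well before time $\tau$, the agent has received much less than one bit about a typical arm.
3. *The agent must treat arms alike.* Whether it pulls a typical arm more than $n$ times is therefore almost independent of that arm's first $n$ rewards. This remains so if the arm has mean $1/2+\delta$, provided $n\delta^2\lesssim\lambda$.
4. *Either choice is costly.* If the agent usually goes beyond $n$ pulls, it loses about $Kn$ on the arms of mean $0$. Otherwise it loses about $\delta T'$ by neglecting an arm of mean $1/2+\delta$. Balancing these losses gives $\Psi$.

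### B. Proposed Algorithm without Erasure Feedback

**Algorithm Idea: Sweep-and-Park.** The protocol uses two kinds of rounds.

- In a *sampling round*, both sides already know which arm is due. The learner transmits it, and the agent pulls it whether or not it arrives.
- In a *message round*, the learner transmits one symbol of a codeword. If the symbol arrives, the agent records it and obediently pulls it. If it is erased, the agent pulls the current *parking arm*. The rewards of these rounds are discarded.

Messages use the following standard codes. The agent decodes by looking for the unique codeword that agrees with the symbols it received.

**Lemma 1.** *For all integers $B\ge0$ and $s\ge1$, there is a code over the alphabet $[K]$ with $2^B$ codewords and length at most $2B/C+11Ls$, such that decoding fails with probability at most $4\exp(-s)$ whichever codeword is sent.*

The main difficulty is to get a good parking arm to the agent early. After $n$ pulls per arm, the empirical best arm is only guaranteed to have expected gap $O(\sqrt{(\log K)/n})$. A knockout tournament improves this to $1/\sqrt n$. However, the tournament itself takes about $K$ bits to run, and the agent must park somewhere while those bits arrive.

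We therefore run tournaments on shortlists of doubling size. Each winner serves as the parking arm for the next tournament. The less reliable parking arms are then used only during exponentially shorter messages.

> **Algorithm 1: Tournament$(A,m)$**, for a set $A$ known to both sides.
>
> The initial contestants are the arms of $A$. For $h=0,1,\dots$, while at least two contestants remain:
>
> 1. Pair the contestants in index order. An unpaired contestant advances.
> 2. Sample each paired contestant $m(h+1)^4$ times.
> 3. In each pair, the arm with the larger mean over these samples advances. Send the results in one message, using one bit per pair.
>
> Return the last contestant.

Ties are always broken by index. The main algorithm has parameters
$$n=\lceil\Phi/K\rceil,\qquad J=\lceil\log_2K\rceil,\qquad \kappa=\lceil\log_4n\rceil,\qquad m_k=4^kn .$$
Its codes come from Lemma 1 with $s=\lceil\ln(4Mn)\rceil$, where $M=1+(J+\kappa)(J+1)$.

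> **Algorithm 2: Sweep-and-Park**
>
> 1. **Sweep.** Sample every arm $n$ times. For $0\le j\le J$, split $[K]$ into $\lceil K2^{-j}\rceil$ fixed groups of at most $2^j$ arms. The shortlist $F_j$ consists of the empirically best arm of each group. Write $F_J=\{v_J\}$.
> 2. **Announce.** Transmit $v_J$ for $\lceil Ls\rceil$ rounds. The agent pulls arm $1$ until its first reception in this step, and $v_J$ from then on. If $T\le\tau/\sqrt K$, continue this step until round $T$ instead.
> 3. **Shortlists.** For $j=J-1,\dots,0$, with parking arm $v_{j+1}$:
>    - Send $F_j$, using $j$ bits per group.
>    - Set $v_j=\text{Tournament}(F_j,n)$.
> 4. **Elimination.** Set $A_0=[K]$ and $w_0=v_0$. For $k=0,\dots,\kappa-1$, with parking arm $w_k$:
>    - Sample each $a\in A_k$ afresh $m_k$ times, and let $\hat\mu_a$ be the mean of these samples.
>    - Send, using $K$ bits, the set
>    $$A_{k+1}=\big\{a\in A_k:\ \hat\mu_a\ge\hat\mu_{w_k}-\sqrt{2(\kappa-k)/m_k}\big\}.$$
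>    - Set $w_{k+1}=\text{Tournament}(A_{k+1},m_{k+1})$.
> 5. **Commit.** Sample $w_\kappa$ in all remaining rounds.

The protocol is cut off after round $T$. If the agent misses the announcement or fails to decode a message, it follows the repeat rule from then on.

### C. Specific Application: A Sweep before Stop-on-Success

With feedback, a much simpler agent is optimal up to logarithmic factors. It sweeps until it has received enough requests, and then follows the repeat rule. Feedback tells the learner when this happens. The learner then runs the Stop-on-Success (SoS) elimination algorithm of [1], starting from the samples of the sweep. Let $\ell=\ln(KT)$.

> **Algorithm 3: Sweep-SoS**
>
> 1. **Batch $0$.** Sample the arms cyclically. Let $N_i$ be the number of unerased rounds in the first $i$ passes. Stop after the first pass $n$ for which $N_n\ge K\sqrt{\ell/n}$. The agent follows the repeat rule from now on. Put $A_0=[K]$ and $m_i=4^in$.
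> 2. **After batch $i\ge0$.** Let $A_{i+1}$ consist of the arms of $A_i$ whose empirical mean in batch $i$ is within $2\sqrt{\ell/m_i}$ of the largest one.
> 3. **Batch $i\ge1$.** For each $a\in A_i$ in turn, transmit $a$ until it is received. Starting with that round, record $m_i$ rewards while continuing to transmit $a$.

Neither side uses $\epsilon$, and the agent does no decoding.

### D. Performance Upper Bounds and Discussion

**Theorem 2.** *Algorithm 2 is deterministic, uses no feedback, and has an obedient agent. For all $K\ge2$, $T\ge1$ and $\epsilon\in[0,1)$, and on every instance,*
$$R_T\lesssim\min\{T,\Phi\}.$$

*Proof Sketch.* The sampling rounds cost $O(Kn)$. The messages for shortlist $j$ take about $(j+1)2^{-j}\tau$ rounds, during which the parking arm has expected gap $O(\sqrt{(j+1)/n})$. Summing over $j$ within the horizon gives $O(T'\sqrt{\lambda/n})$, which is $O(Kn)$ by the choice of $n$. The later messages have geometrically decreasing cost. Appendix B gives the full proof.

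**Theorem 3.** *For $T\ge2$, every $\epsilon\in[0,1)$ and every instance, Algorithm 3 satisfies*
$$R_T\lesssim\sqrt{KT\ell}+L+KL^{2/3}\ell^{1/3}.$$

*Proof Sketch.* The sweep costs at most $Kn$. The waits after it cost $O(L+KL\sqrt{\ell/n})$, and the stopping rule makes $KL\sqrt{\ell/n}$ at most $LN_n$. By Wald's identity, $LN_n$ and $Kn$ have the same mean, so the rule balances the two costs. Appendix C gives the full proof.

**Corollary 1.** *The minimax regret is $\Theta(\min\{T,\Phi\})$, with or without feedback, and whether or not the agent is required to be obedient. For $T\ge KL/4$ it is*
$$\Theta\big(\sqrt{KT}+L+K/C^{2/3}\big).$$

*Proof.* The first claim combines Theorems 1 and 2. If $T\ge KL/4$, then $\tau\le KL\le4T$. Hence $\tau/4\le T'\le\tau$ and $\Psi\asymp K/C^{2/3}$. Each term of $\Phi$ is then $O(T)$. ∎

The table compares the agents for $\epsilon\ge1/2$ and $T\ge KL/4$, the range of the lower bound in [1].

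| Agent | Worst-case regret |
|---|---|
| Repeat rule [1], [2] | $\tilde\Theta(\sqrt{KT}+KL)$ |
| Sweep, then repeat rule, with feedback | $\tilde\Theta(\sqrt{KT}+L+KL^{2/3})$ |
| Best possible | $\Theta(\sqrt{KT}+L+K(L/\log K)^{2/3})$ |

For example, take $L=K^3$ and $T=K^4$. The repeat rule then forces regret linear in $T$, whereas the minimax regret is $\Theta(T^{3/4})$.

The horizon needed for erasures to become harmless also changes. In the range of the table, the repeat rule needs $T\gtrsim KL^2$ to attain the erasure-free regret $O(\sqrt{KT})$. The best agent attains it exactly when $T\gtrsim L^2/K+K/C^{4/3}$.

## IV. Discussion and Future Work

The channel imposes two costs: a wait of $1/(1-\epsilon)$ rounds, paid once, and a cost of $C^{-2/3}$ per arm. The larger cost of $1/(1-\epsilon)$ per arm comes from the repeat rule. The conclusion of [1] that feedback does not improve the order of the regret carries over to optimal agents, for which it holds up to constants.

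Our results are theoretical. We have not optimized the constants in Algorithm 2, and Algorithm 3 is the better candidate for implementation. Algorithm 2 needs $\epsilon$, while Algorithm 3 needs feedback. We do not know whether the optimal order can be attained with neither. Both algorithms also rely on a common clock, and it would be interesting to find the best agent that has none.

## Appendix A: Proof of Theorem 1

Fix a protocol in which both sides may use $Z=(U,e_1,\dots,e_T)$. Let $\rho$ be the supremum of its regret over Bernoulli instances.

**Lemma 2.** *Let $1\le S\le T$ and $n\ge0$ be integers, and let $0<\delta\le1/2$. If $4n\delta^2\le\ln\frac{\tau}{64S}$, then*
$$\rho\ge\min\Big\{\frac{K(n+1)}{32},\ \frac{\delta(S-n)}8\Big\}.$$

*Proof.* Under the prior $P$, each arm is independently *bad*, with reward always $0$, or *good*, with Bernoulli$(1/2)$ rewards. The two types are equally likely. Let $P_a$ be the same prior, except that arm $a$ has Bernoulli$(1/2+\delta)$ rewards.

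Draw the reward sequence of every arm in advance, so that the $i$th pull of an arm returns the $i$th entry of its sequence. Let $X_a\in\{0,1\}^n$ consist of the first $n$ entries for arm $a$. Let $E_a$ be the event that $a$ is pulled more than $n$ times in the first $S$ rounds.

The decision to make the $(n+1)$st pull is taken before its reward is seen. So $E_a$ is determined by $X_a$, by $Z$, and by the sequences of the other arms. Let $f_a(x)$ be the probability of $E_a$ when $X_a$ is set to $x$ and the rest is drawn from $P$. With $Q=\text{Bernoulli}(1/2+\delta)^{\otimes n}$, we have
$$P(E_a\mid X_a)=f_a(X_a),\qquad P(E_a\mid a\text{ bad})=f_a(\mathbf 0),\qquad P_a(E_a)=\mathbb E_Qf_a .$$

*The functions $f_a$ are nearly constant.* We compute information in nats, under $P$. The agent sees no rewards, so $E_a$ is also determined by $Z$ and $Y=(y_1,\dots,y_S)$. Since $X_1,\dots,X_K,Z$ are independent,
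$$\sum_aI(X_a;\mathbf 1_{E_a})\le\sum_aI(X_a;Y,Z)\le I(X_1,\dots,X_K;Y,Z)\le H(Y\mid Z).$$
Given $Z$, each unerased round has at most $K$ possible outputs and each erased round has one. Hence $H(Y\mid Z)\le(1-\epsilon)S\ln K\le CS$.

Let $\sigma_a^2$ be the variance of $f_a(X_a)$ under $P$. The quantity $I(X_a;\mathbf 1_{E_a})$ is the expected relative entropy between Bernoulli laws with means $f_a(X_a)$ and $P(E_a)$. By Pinsker's inequality, it is at least $2\sigma_a^2$. Therefore
$$\frac1K\sum_a\sigma_a\le\Big(\frac1K\sum_a\sigma_a^2\Big)^{1/2}\le\sqrt{\frac S{2\tau}}. \tag{2}$$

*Change of measure.* Let $\pi$ be the law of $X_a$ under $P$. For any law $Q'$ on $\{0,1\}^n$, Cauchy–Schwarz gives
$$|\mathbb E_{Q'}f_a-\mathbb E_\pi f_a|\le\sigma_a\Big(\sum_x\frac{Q'(x)^2}{\pi(x)}\Big)^{1/2}.$$
For the point mass at $\mathbf 0$, the sum is at most $2$, because $\pi(\mathbf 0)\ge1/2$. For $Q'=Q$, it is at most $2(1+4\delta^2)^n\le2\exp(4n\delta^2)$, because $\pi(x)\ge2^{-n-1}$ for every $x$. Thus
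$$P_a(E_a)\le f_a(\mathbf 0)+2\sqrt2\,\exp(2n\delta^2)\,\sigma_a .$$
Put $\phi=\frac1K\sum_af_a(\mathbf 0)$. By (2) and the hypothesis of the lemma,
$$\frac1K\sum_aP_a(E_a)\le\phi+2\exp(2n\delta^2)\sqrt{S/\tau}\le\phi+\frac14. \tag{3}$$

*Two cases.* Suppose first that $\phi\ge5/8$. Under $P$, a bad arm has gap $1/2$ unless all other arms are bad too. That exception has conditional probability $2^{1-K}\le1/2$. Averaging the regret over $P$ gives
$$\rho\ge\sum_a\frac{n+1}2\cdot\frac12\Big(f_a(\mathbf 0)-\frac12\Big)\ge\frac{K(n+1)}{32}.$$

If instead $\phi<5/8$, then (3) gives an arm $a$ with $P_a(E_a)\le7/8$. Under $P_a$, every other arm has gap at least $\delta$. When $E_a$ fails, those arms are pulled at least $S-n$ times. So $\rho\ge\delta(S-n)/8$. ∎

We now bound $\rho$ from below by each term of $\Phi$, truncated at $T$.

*The term $\sqrt{KT}$.* The learner, channel and agent together form an ordinary randomized bandit policy. For all $K\ge2$ and $T\ge1$, every such policy has regret $\gtrsim\min\{T,\sqrt{KT}\}$ on some Bernoulli instance [17, Theorem 5.1 and its proof]. So
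$$\rho\gtrsim\min\{T,\sqrt{KT}\}\ge1. \tag{4}$$

*The term $L$.* For $i=1,2$, consider the instance in which arm $i$ always pays $1$ and all other arms pay $0$. If the first $t$ rounds are erased, then $\tilde a_t$ depends only on $Z$, so it has gap $1$ in at least one of the two instances. Hence $\rho\ge\frac12\sum_{t\le T}\epsilon^t$.

If $\epsilon\ge1/2$, then $\epsilon^t\ge1/4$ for $t\le L$, and so $\rho\ge\min\{T,L\}/16$. If $\epsilon<1/2$, then $L<2$, and (4) gives $\rho\gtrsim L$.

*The term $\Psi$.* We first show that $\rho\gtrsim\min\{T',\Psi\}$. For $T'<200$ this follows from (4). Otherwise, set
$$S=\lfloor T'/200\rfloor,\qquad u=\min\{S/K,\ \lambda^{1/3}(S/K)^{2/3}\},\qquad n=\lfloor u\rfloor,\qquad \delta=\frac{Ku}{2S}.$$
Then $S\ge T'/400$, $n\le S/2$ and $\delta\le1/2$. Since $\ln(200/64)>1$,
$$4n\delta^2\le u^3K^2/S^2\le\lambda\le\ln\frac\tau{64S}.$$
Lemma 2 now gives $\rho\ge Ku/32\ge\min\{T',\Psi\}/12800$.

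The quantities $\min\{T',\Psi\}$ and $\min\{T,\Psi\}$ differ only if $\tau<T$ and $\tau<\Psi=K^{1/3}\tau^{2/3}$. In that case $\tau<K$, so $\Psi\le\sqrt{K\tau}\le\sqrt{KT}$ and (4) applies. Thus $\rho\gtrsim\min\{T,\Psi\}$ in all cases.

Adding the three bounds proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### Codes and tournaments

*Proof of Lemma 1.* Let $r=\lceil B/\log_2K\rceil+4s$ and $N=\lceil2Lr\rceil$. Then $N\le2B/C+11Ls$. Draw $2^{B+1}$ codewords independently and uniformly from $[K]^N$.

The number of unerased symbols has mean at least $2r$. By the Chernoff bound, it is below $r$ with probability at most $\exp(-r/4)\le\exp(-s)$. If at least $r$ symbols arrive, some other codeword agrees with them with probability at most $2^{B+1}K^{-r}\le2\cdot16^{-s}\le\exp(-s)$.

So some codebook has average failure probability at most $2\exp(-s)$. Keep its better half. By Markov's inequality, each remaining codeword fails with probability at most $4\exp(-s)$. ∎

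We use three standard facts about the errors $\xi_a=\hat\mu_a-\mu_a$ of means of $m$ fresh samples. For distinct arms $a,b$, any $x\ge0$, and any fixed set $G$ of arms,
$$\mathbb E\xi_a^2\le\frac1{4m},\qquad \mathbb P(\xi_a-\xi_b\ge x)\le\exp(-mx^2),\qquad \mathbb E\max_{a\in G}\xi_a\le\sqrt{\frac{\ln|G|}{2m}}. \tag{5}$$
The last two follow from Hoeffding's lemma. For a vector $z$ indexed by arms, write $\|z\|_A=(\sum_{a\in A}z_a^2)^{1/2}$.

**Lemma 3.** *Suppose all messages are decoded. Then Tournament$(A,m)$ sends $|A|-1$ bits in at most $J$ messages. Conditionally on everything before it starts:*

*(a) its winner $w$ satisfies $\mathbb E[\max_{a\in A}\mu_a-\mu_w]\le1/\sqrt m$;*

*(b) the gaps of the arms pulled in its sampling rounds sum to $O(m\sqrt{|A|}\,\|\Delta\|_A)$, which is $O(m|A|)$.*

*Proof.* Each bit removes one contestant. Level $h$ has $\lceil|A|2^{-h}\rceil$ contestants and is played only if $|A|>2^h$. So there are at most $J$ levels, and level $h$ has at most $2^{1-h}|A|$ contestants.

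(a) The largest mean among the contestants can fall at level $h$ only if a best contestant loses its match. Fix such a contestant, and suppose its opponent is worse by $d\ge0$. The fall is then at most $d$. By (5), the expected fall is at most
$$d\exp(-m(h+1)^4d^2)\le\frac1{2(h+1)^2\sqrt m}.$$
The sum over $h$ is at most $\pi^2/(12\sqrt m)\le1/\sqrt m$.

(b) By Cauchy–Schwarz, the gaps of the contestants at level $h$ sum to at most $\sqrt{2^{1-h}|A|}\,\|\Delta\|_A$. Multiply by $m(h+1)^4$ and sum over $h$. The series $\sum_h(h+1)^42^{-h/2}$ converges. ∎

### Regret analysis

If $\Phi\ge T$, the bound $R_T\le T$ suffices. So assume $\Phi<T$. Then $T>K$, hence $\Phi>K$, $n\ge2$ and $Kn\le2\Phi$. It is enough to prove $R_T\lesssim Kn$.

Each term of $\Phi$ is at most $Kn$, which gives
$$T\le Kn^2,\qquad L\le Kn,\qquad T'\sqrt{\lambda/n}\le Kn. \tag{6}$$
The definition of $\kappa$ gives $n\le\sqrt{m_\kappa}\le2n$.

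**Step 1: Short horizons.** Fix an optimal arm $a^\star$ and a group $G$ that contains it. The empirically best arm $b$ of $G$ in the sweep satisfies $\Delta_b\le\xi_b-\xi_{a^\star}$. So (5) gives
$$\mathbb E\Delta_b\le\sqrt{\frac{\ln|G|}{2n}}. \tag{7}$$

Suppose $T\le\tau/\sqrt K$. Then $T'=T$ and $\lambda\ge\frac12\ln K$. The sweep costs at most $Kn$, and the wait for the announcement costs at most $L$ in expectation. By (6) and (7),
$$R_T\le Kn+L+T\sqrt{\lambda/n}\le3Kn .$$

From now on assume $T>\tau/\sqrt K$. Then $\tau\le\sqrt K\,T'\le K^{3/2}n^{3/2}$ by (6), that is, $L\le\sqrt K\,n^{3/2}\log_2K$. Taking the geometric mean with $L\le Kn$ gives
$$L/\sqrt n\le(Kn)^{3/4}\sqrt{\log_2K}. \tag{8}$$

**Step 2: Decoding failures.** Define the *ideal run* by handing the agent the correct content at the end of each message, and by not stopping at round $T$. We count the announcement as a message. With the same erasures and rewards, the real and ideal runs agree until the first failure.

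The ideal run has at most $M$ messages. The content and length of each are fixed when it starts, and its erasures are independent of the past. Each therefore fails with probability at most $4\exp(-s)$. For the announcement, this holds because $\epsilon^{Ls}\le\exp(-s)$. Failures thus add at most
$$4M\exp(-s)\,T\le T/n\le Kn$$
to the regret. It remains to bound the regret of the ideal run in its first $T$ rounds. All expectations below refer to that run.

**Step 3: The parking arms.** Apply (7) to the group of $a^\star$ at scale $j$, and then Lemma 3(a). This gives
$$\mathbb E\Delta_{v_j}\le2\sqrt{(j+1)/n},\qquad0\le j\le J. \tag{9}$$

Since $F_0=[K]$, each $w_k$ with $0\le k\le\kappa$ is the winner of Tournament$(A_k,m_k)$. Put
$$D_k=\min_{a\in A_k}\Delta_a,\qquad G_k=\Delta_{w_k}-D_k .$$
Then $D_0=0$, and $\mathbb EG_k\le1/\sqrt{m_k}$ by Lemma 3(a).

Condition on the past at the start of elimination phase $k<\kappa$, and fix a best arm of $A_k$. By (5), it is left out of $A_{k+1}$ with probability at most $\exp(-2(\kappa-k))\le4^{k-\kappa}$. If it is kept, then $D_{k+1}=D_k$. If it is left out, then $D_{k+1}\le D_k+G_k$, because $w_k$ always belongs to $A_{k+1}$. Therefore
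$$\mathbb E[D_{k+1}-D_k]\le\frac{4^{k-\kappa}}{\sqrt{m_k}}=\frac{2^{k-\kappa}}{\sqrt{m_\kappa}}.$$
Summing gives $\mathbb ED_k\le1/\sqrt{m_\kappa}$ for every $k$. Hence
$$\mathbb E\Delta_{w_k}\le2/\sqrt{m_k},\qquad0\le k\le\kappa. \tag{10}$$

**Step 4: Sampling rounds.** The sweep costs at most $Kn$. For $j<J$ we have $|F_j|\le2^{1-j}K$, so the shortlist tournaments cost $O(Kn)$ by Lemma 3(b). By (6) and (10), the commit step costs at most $2T/n\le2Kn$.

Let $\xi_a$ be the errors of the means $\hat\mu_a$ in elimination phase $k$. Every $a\in A_{k+1}$ satisfies
$$\Delta_a\le\Delta_{w_k}+|\xi_{w_k}|+\sqrt{2(\kappa-k)/m_k}+|\xi_a| .$$
Both $A_k$ and $w_k$ are fixed before these samples are drawn. So (5) gives $\mathbb E|\xi_{w_k}|\le\frac12m_k^{-1/2}$ and $\mathbb E\|\xi\|_{A_k}\le\frac12\sqrt{K/m_k}$. By (10) and the triangle inequality for the Euclidean norm,
$$\mathbb E\|\Delta\|_{A_{k+1}}\le\sqrt{K/m_k}\,\big(3+\sqrt{2(\kappa-k)}\big).$$

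Sampling each arm of $A_k$ for $m_k$ rounds costs at most $m_k\sqrt K\,\|\Delta\|_{A_k}$. By Lemma 3(b), the tournament on $A_k$ obeys the same bound up to a constant. The sampling cost of the elimination phases is therefore at most a constant times
$$\sum_{k=0}^{\kappa}m_k\sqrt K\;\mathbb E\|\Delta\|_{A_k}\le Kn+4K\sqrt{m_\kappa}\sum_{k=0}^{\kappa-1}2^{k-\kappa}\big(3+\sqrt{2(\kappa-k)}\big)\lesssim Kn .$$

**Step 5: Message rounds.** The messages for shortlist $j$, including its tournament, carry at most $(j+1)|F_j|\le2(j+1)2^{-j}K$ bits. These amounts sum to at most $8K$. Each elimination phase carries at most $2K$ bits. Note also that $M\lesssim\ln^2(Kn)$ and $s\lesssim\ln(Kn)$.

Charge every message round the gap of the parking arm, taking $v_J$ as the parking arm of the announcement. Two kinds of rounds need a further charge of at most $1$:

- Announcement rounds before the first reception. Their expected number is at most $L\le Kn$.
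- Unerased rounds of a codeword. By Lemma 1, their expected number is at most
$$\frac1L\Big(\frac{2(8K+2K\kappa)}C+11LsM\Big)\lesssim K\kappa+sM\lesssim Kn .$$

It remains to bound the parking charges. Call the first $\lfloor2B/C\rfloor$ rounds of a $B$-bit message its *payload* and the remaining rounds its *overhead*. The announcement counts entirely as overhead.

*Overhead.* Each message has at most $12Ls$ overhead rounds. Apart from the announcement, at most $J+1$ messages are sent for each shortlist and for each elimination phase. By (9) and (10), every parking arm has expected gap at most $2\sqrt{(J+1)/n}$. Using (8), the expected charge is at most
$$24LsM\sqrt{(J+1)/n}\lesssim(Kn)^{3/4}\ln^4(Kn)\lesssim Kn .$$

*Payload of the elimination phases.* Each phase has at most $4\tau$ payload rounds. At most $\min\{T,4\tau\}\le4T'$ of them lie within the horizon. By (10) and (6), the expected charge is at most
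$$\sum_{k\ge0}\frac{8T'}{\sqrt{m_k}}=\frac{16T'}{\sqrt n}\le16Kn .$$

*Payload of the shortlists.* Let $t_j$ be the number of payload rounds for shortlist $j$ that lie within the horizon. The sizes $|F_j|$ are fixed, so the timetable up to the end of the shortlists is deterministic, and so are the $t_j$. They satisfy
$$t_j\le4(j+1)2^{-j}\tau,\qquad \sum_jt_j\le\min\{T,16\tau\}\le16T'.$$
By (9), the expected charge is at most $2n^{-1/2}\sum_jt_j\sqrt{j+2}$. Split this sum at $j_0=\lceil4\lambda\rceil$. Since $\lambda\ge1$,
$$\sum_{j\le j_0}t_j\sqrt{j+2}\le16T'\sqrt{j_0+2}\lesssim T'\sqrt\lambda ,$$
$$\sum_{j>j_0}t_j\sqrt{j+2}\lesssim\tau\,2^{-j_0/2}\le\tau\exp(-\lambda)\le T'.$$
The charge is thus $O(T'\sqrt{\lambda/n})$, which is $O(Kn)$ by (6).

Steps 2, 4 and 5 together give $R_T\lesssim Kn$. ∎

## Appendix C: Proof of Theorem 3

Here $n$ is the random number of passes in Algorithm 3. We let the algorithm complete batches $0,\dots,T-1$ regardless of the horizon, and bound its regret in the first $T$ rounds.

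**The sweep.** Put $n_0=\lceil L^{2/3}\ell^{1/3}\rceil$ and $r_0=\lceil K\sqrt{\ell/n_0}\rceil$. Let $\sigma$ be the round of the $r_0$th reception. Then
$$\mathbb E\sigma=Lr_0\le L+KL^{2/3}\ell^{1/3}.$$
The stopping condition holds at pass $\max\{n_0,\lceil\sigma/K\rceil\}$. Since $\ell\ge1$,
$$\mathbb E[Kn]\le Kn_0+\mathbb E\sigma+K\lesssim L+KL^{2/3}\ell^{1/3}. \tag{11}$$

The numbers of receptions in successive passes are i.i.d. with mean $K/L$, and $n$ is a stopping time for them. Wald's identity gives $L\,\mathbb EN_n=\mathbb E[Kn]$. By the stopping rule,
$$\mathbb E\big[KL\sqrt{\ell/n}\,\big]\le\mathbb E[Kn]. \tag{12}$$

**The good event.** The number $n$ depends only on the erasures, and every recorded reward comes from the intended arm. By Hoeffding's inequality, an empirical mean of batch $i$ is off by more than $\sqrt{\ell/m_i}$ with probability at most $2/(KT)^2$. There are at most $KT$ such means, so with probability at least $1-1/T$ none is off by more. The complementary event adds at most $1$ to the regret.

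On the good event, an optimal arm is never eliminated. Consequently, for $i\ge1$,
$$\Delta_a\le4\sqrt{\ell/m_{i-1}}=8\sqrt{\ell/m_i}\qquad\text{for all }a\in A_i. \tag{13}$$

**Recorded rounds.** Let $T_a$ count the recorded pulls of arm $a$ after the sweep and within the horizon. If $\Delta_a>0$, then by (13) arm $a$ takes part in a batch $i\ge1$ only if $m_i\le64\ell/\Delta_a^2$. Summing a geometric series gives $T_a\le86\ell/\Delta_a^2$. Hence, on the good event,
$$\sum_a\Delta_aT_a\le\sum_a\sqrt{86\ell\,T_a}\le\sqrt{86KT\ell}.$$

**Waiting rounds.** The remaining rounds are spent waiting for a new request to arrive. Given the past, each wait has mean at most $L$. The first wait therefore costs at most $L$ in expectation.

During any later wait in batch $i$, the agent pulls the arm it has just finished sampling. That arm lies in $A_i$ or, if $i\ge2$, in $A_{i-1}$. By (13), its gap on the good event is at most $16\cdot2^{-i}\sqrt{\ell/n}$. Each batch has at most $K$ waits. So the later waits contribute at most
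$$\sum_{i\ge1}16\cdot2^{-i}\;\mathbb E\big[KL\sqrt{\ell/n}\,\big]\le16\,\mathbb E[Kn],$$
where we used (12).

Adding the sweep and the bad event, we obtain
$$R_T\le1+17\,\mathbb E[Kn]+L+\sqrt{86KT\ell}.$$
Together with (11), this proves Theorem 3. ∎
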